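\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Autonomous fixed-time leader-follower consensus for integrator chains on rooted switching digraphs, with a network-independent least upper bound of the settling time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies fixed-time consensus tracking for chains of integrators of any order. The leader input and the matched disturbances are unknown, with known bounds. Each follower receives, continuously and without noise, the relative states and the observer variables of its neighbors. The graph is directed, may switch without dwell time, and is rooted at the leader at almost every instant. The scheme has two parts. First, each follower estimates its tracking error by an interval whose width sets the observer gain. Second, a local controller steers the center of the interval to zero. The resulting protocol is autonomous and uses no labels, no bound on the number of agents and no spectral information. It achieves exact consensus by a user-defined time $T_c$ on every such network. With the relays understood as set-valued maps, $T_c$ is also the \emph{least} Upper Bound of the Settling Time (\textit{UBST}) on each of these networks. The observer gains and the control inputs are bounded in terms of the largest initial error, independently of the network.
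\end{abstract}

\section{Introduction}

Coordination of a Multi-Agent System (MAS) relies on rules in which each agent reacts only to its neighbors. The basic task is consensus \cite{OSM}. In its leader-follower version, all agents must reproduce the motion of a leader that only some of them can observe. Ideally, such a rule is tuned once and then used on a network of unknown size and shape.

For asymptotic convergence and a leader without input, adaptive protocols achieve this on directed graphs \cite{Li}. When the leader has an unknown bounded input, sliding modes give exact estimation in finite time \cite{CRM}, even from outputs alone \cite{ChenDu,ELE}, but the settling time grows with the initial error. Fixed-time stability \cite{Polyakov} removes this dependence. It has been applied to consensus tracking for high-order integrators \cite{Zuo} and for first-order agents on digraphs \cite{Xu}.

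In autonomous fixed-time protocols, the Upper Bound of the Settling Time (\textit{UBST}) usually depends on the network. For instance, the protocols of \cite{Robust} assign the \textit{UBST} for first-order agents on fixed or switching undirected graphs, with gains computed from the size of the network and its algebraic connectivity. These bounds are also conservative. Least upper bounds and exact settling times are available for single systems \cite{Enhancing,DingZhou}. For networks, \cite[Remark 2]{Robust} describes the least \textit{UBST} as desirable, and points to the knowledge of the whole system that it seems to require.

Time-dependent protocols offer another route. They use gains that diverge at the deadline \cite{Wang}, sampling instants that accumulate there \cite{Zhao}, time base generators \cite{Colunga,ChenZhao}, or modulating functions \cite{MDVO}. Some of them cover digraphs and high-order agents, and some need no eigenvalue of the graph. All of them need a common time reference.

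The closest work is that of Trujillo et al.\ \cite{Source}, on perturbed double integrators over a fixed undirected graph. Their main result (Theorem 5 there) assigns the \textit{UBST} using bounded time-varying gains. The observer gains are proportional to $N/\lambda_{\min}(\mathcal M)$, where $N$ is the number of followers and $\mathcal M$ is the Laplacian grounded at the leader. The agents share a clock, and the slack of the \textit{UBST} is reduced at the price of larger gains. Directed graphs, high-order agents and link failures are left open.

Theorem \ref{thm:main} below improves this result in four respects.
\begin{enumerate}
\item One autonomous protocol meets the deadline $T_c$ on all rooted networks. Its parameters depend only on the order of the agents, the bounds on the unknown inputs, and the time allowed.
\item The agents are integrator chains of any order. The graph may be directed and may switch arbitrarily, provided it is rooted at the leader at almost every instant.
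\item On each such network, the supremum of the settling time over initial states, unknown inputs and solutions (with set-valued relays) equals $T_c$.
\item Errors, observer gains and control inputs have bounds that depend on the initial error but not on the network.
\end{enumerate}
We know of no earlier protocol with properties 1 and 3, even for double integrators on undirected graphs. As in \cite{Source}, the inputs are unconstrained and full-state information is exchanged continuously and without noise. Our messages are twice as long as those of \cite{Source}.

Several ingredients are known. The division into observer and controller follows \cite{Source,Zuo}. Tracking errors are estimated from relative measurements in \cite{ChenZhao,ChenDu}, and intervals are exchanged between observers in \cite{Interval}. Relay protocols are analyzed through an extremal agent in \cite{CRM,Robust}. Our controller is an instance of Korobov's controllability function method \cite{Korobov,Choque}; see \cite{ILF} for implicit Lyapunov functions in fixed-time design. The main new ingredient is the observer. Its intervals widen until, within a time independent of the network, each width bounds the distance between the agent's estimate and the true value. The width can then serve as the argument of a fixed-time gain. Proposition \ref{prop:lower} shows that the usual local consensus error cannot serve this purpose.

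Section \ref{sec:pre} collects the preliminaries and Section \ref{sec:prob} states the problem. Section \ref{sec:design} develops the observer and the controller, which are combined in Section \ref{sec:main} to obtain the main result. Section \ref{sec:ex} gives an example and a comparison, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph theory}

\begin{definition}
A \emph{network} consists of an integer $N\ge1$ and measurable weights $a_{ij}:[0,\infty)\to[0,\infty)$, for $1\le i\le N$ and $0\le j\le N$. There is an edge from $j$ to $i$ at time $t$, and $j$ is a \emph{neighbor} of $i$, if $a_{ij}(t)>0$. The network is \emph{rooted} if, for almost every $t$, each vertex can be reached from vertex $0$ along the edges present at time $t$.
\end{definition}

No symmetry, dwell time or bound on the weights is assumed. We repeatedly use the fact that two locally absolutely continuous functions have equal derivatives almost everywhere (a.e.) on the set where they coincide. The next lemma is a form of the extremal-agent argument of \cite{CRM,Robust}.

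\begin{lemma}\label{lem:max}
Consider a rooted network. Let $f_1,\dots,f_N$ be locally absolutely continuous, let $f_0\equiv0$, and let $F=\max_{0\le i\le N}f_i$. For almost every $t$ with $F(t)>0$ there is $i\ge1$ such that $f_i(t)=F(t)$, $\dot f_i(t)=\dot F(t)$, and $f_j(t)<f_i(t)$ for some neighbor $j$ of $i$.
\end{lemma}

\begin{proof}
For almost every $t$, the graph is rooted and $\dot f_i=\dot F$ for every maximizer $i$. If $F(t)>0$, the set of maximizers does not contain $0$. A path from $0$ to this set enters it through an edge from some $j$ to some $i$, and this pair has the required properties.
\end{proof}

\subsection{On solutions and fixed-time stability}

Let $\Sign(v)=\{v/|v|\}$ for $v\neq0$ and $\Sign(0)=[-1,1]$. The ordinary sign, with $\sgn(0)=0$, is denoted by $\sgn$. Systems containing $\Sign$ are differential inclusions $\dot x\in\mathcal F(t,x)$. A \emph{solution} is a locally absolutely continuous function that satisfies the inclusion a.e. Filippov solutions of the corresponding discontinuous equation are solutions in this sense.

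We use the following standard result \cite[\S7]{Filippov}. Suppose $\mathcal F$ is locally bounded, has nonempty compact convex values, and is measurable in $t$ and upper semicontinuous in $x$. Then a solution exists from every initial state, and it can be continued as long as it stays bounded. All the inclusions below have these properties, since they are affine in the relay outputs and the relay arguments are continuous in the state.

\begin{definition}
The \emph{settling time} of a solution is the infimum of the times after which it is identically zero. A \textit{UBST} is an upper bound of the settling time over all admissible initial states, unknown inputs and solutions. The origin is \emph{fixed-time stable} \cite{Polyakov} if it is Lyapunov stable and a finite \textit{UBST} exists.
\end{definition}

Throughout, $|\cdot|$ is the Euclidean norm and $\succeq$ is the semidefinite order.

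\section{Problem statement}\label{sec:prob}

Let $n\ge1$, let $A\in\R^{n\times n}$ have ones on the superdiagonal and zeros elsewhere, and let $B=[0\ \cdots\ 0\ 1]^T$. The leader $0$ and the followers $i=1,\dots,N$ obey
\begin{equation}\label{eq:plant}
\dot X_0=AX_0+Bu_0,\qquad \dot X_i=AX_i+B(u_i+\Delta_i),
\end{equation}
where $X_i=[x_{i,1}\ \cdots\ x_{i,n}]^T$. The unknown inputs are measurable and satisfy $|u_0|\le u_0^{\max}$ and $|\Delta_i|\le\delta$. The constant
\[
D=u_0^{\max}+\delta>0
\]
is known. The tracking error $e_i=X_i-X_0$, with components $e_{i,k}$, satisfies
\begin{equation}\label{eq:track}
\dot e_i=Ae_i+B(u_i+\Delta_i-u_0).
\end{equation}

For each current neighbor $j$, follower $i$ knows the weight $a_{ij}$, the relative state $X_i-X_j$ and the observer variables of $j$. The observer variables of the leader are zero. Given $T_c>0$, we seek a single autonomous protocol such that, on every rooted network,
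\[
X_i(t)=X_0(t)\qquad\text{for all } t\ge T_c\text{ and all } i,
\]
and such that $T_c$ is the least \textit{UBST}. We split $T_c=T_o+T_f$ with arbitrary $T_o,T_f>0$, allotted to the observer and to the controller. The problem of \cite{Source} is the case of $n=2$, constant weights that are symmetric among the followers, and $\delta$ equal to the largest disturbance bound.

\section{Fixed-time estimation and tracking without knowledge of the network}\label{sec:design}

\subsection{Distributed fixed-time observer}

For each $k=1,\dots,n$, follower $i$ stores two numbers $\xi_{i,k}^+$ and $\xi_{i,k}^-$. They describe an interval $[-\xi^-_{i,k},\xi^+_{i,k}]$ that estimates $e_{i,k}$, with center and width
\[
\hat e_{i,k}=\tfrac12(\xi^+_{i,k}-\xi^-_{i,k}),\qquad w_{i,k}=\xi^+_{i,k}+\xi^-_{i,k}.
\]
An initial state is \emph{admissible} if all the widths are nonnegative. The intervals need not contain the true errors, so that $\xi=0$ is always allowed.

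The interval of a neighbor $j$, shifted by $x_{i,k}-x_{j,k}$, is another estimate of $e_{i,k}$. It extends above and below the interval of $i$ by the signed amounts
\[
p^\pm_{ij,k}=\xi^\pm_{j,k}-\xi^\pm_{i,k}\pm(x_{i,k}-x_{j,k}).
\]
If the agents measure their own states, as in \cite{Source}, these amounts can be obtained by transmitting $\xi^\pm_{j,k}\mp x_{j,k}$. Define the switching variables
\begin{align*}
\sigma^\pm_{i,k}&=\sum_{j=0}^Na_{ij}\bigl(2p^\pm_{ij,k}+|p^\pm_{ij,k}|\bigr),\\
\sigma_{i,k}&=\sum_{j=0}^Na_{ij}\bigl(2p^+_{ij,k}+2p^-_{ij,k}+|p^+_{ij,k}-p^-_{ij,k}|\bigr).
\end{align*}
With the conventions $\hat e_{i,n+1}=u_i$ and $w_{i,n+1}=0$, the observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot\xi^\pm_{i,k}&=\pm\hat e_{i,k+1}+\gamma_{i,k}\,s^\pm_{i,k},\\
s^\pm_{i,k}&\in2+3\Sign\bigl(\min\{\sigma_{i,k},\sigma^\pm_{i,k}\}\bigr),\\
\gamma_{i,k}&=D+|w_{i,k+1}|+h_k(w_{i,k}).
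\end{aligned}
\end{equation}
Thus each endpoint is pushed outward at speed $5\gamma_{i,k}$ or inward at speed $\gamma_{i,k}$. The gain functions are
\[
h_k(w)=\frac D3\Bigl(1+\frac{w^2}{\alpha_k^2}\Bigr),\qquad
\alpha_k=\frac{16D\tau_k}{3\pi},\qquad
\tau_k=\frac{T_o}{13}\Bigl(\frac{12}{13}\Bigr)^{n-k}.
\]
They are chosen so that
\begin{equation}\label{eq:int}
\int_0^\infty\frac{dw}{4(D+h_k(w))}=\tau_k,\qquad
\frac32\int_0^\infty\frac{dw}{h_k(w)}=12\tau_k .
\end{equation}

Let $y_{i,k}=\hat e_{i,k}-e_{i,k}$ be the estimation error, and let
\[
z^\pm_{i,k}=\xi^\pm_{i,k}\mp e_{i,k}=\tfrac12w_{i,k}\pm y_{i,k}.
\]
These quantities are zero for $i=0$. Then $p^\pm_{ij,k}=z^\pm_{j,k}-z^\pm_{i,k}$, and
\begin{equation}\label{eq:z}
\dot z^\pm_{i,k}=\pm d_{i,k}+\gamma_{i,k}s^\pm_{i,k},\qquad
d_{i,k}=\begin{cases}y_{i,k+1},&k<n,\\ u_0-\Delta_i,&k=n.\end{cases}
\end{equation}
System \eqref{eq:z} does not involve the controls $u_i$. We measure its state by
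\[
W_k=\max_{0\le i\le N}\max\{z^+_{i,k},z^-_{i,k}\}
=\max_{0\le i\le N}\bigl(|y_{i,k}|+\tfrac12w_{i,k}\bigr),\qquad W=\max_kW_k .
\]

\begin{theorem}\label{thm:obs}
On every rooted network, every solution of \eqref{eq:z} with nonnegative initial widths extends to $[0,\infty)$ and has the following properties.
\begin{itemize}
\item[(a)] The widths stay nonnegative and $W(t)\le e^{T_o}W(0)$. If $W(0)\le D/6$, then $W(t)=0$ for $t\ge6W(0)/D$.
\item[(b)] $|y_{i,k}(t)|\le w_{i,k}(t)$ for all $i$ and all $t\ge T_o-12\tau_k$.
\item[(c)] $W(t)=0$ for $t\ge T_o$. Moreover, $W(t)\le W^*$ for $t\ge T_o-\tau_1$, where $W^*$ depends only on $n$, $D$ and $T_o$.
\end{itemize}
\end{theorem}

\begin{proof}
We omit the index $k$ when it is fixed.

\emph{Step 1: a positive $\sigma_i$ widens the interval.} By the definitions and the triangle inequality,
\begin{equation}\label{eq:sigma}
\sigma_i=2\sum_ja_{ij}\bigl(w_j-w_i+|y_j-y_i|\bigr),\qquad \sigma_i\le\sigma_i^++\sigma_i^- .
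\end{equation}
If $\sigma_i>0$, then at least one of $\sigma_i^\pm$ is positive. Hence one of $s_i^\pm$ equals $5$, and the other is some $s\in[-1,5]$. By \eqref{eq:z}, $\dot w_i=\gamma_i(5+s)$ and $|\dot y_i|\le|d_i|+\gamma_i(5-s)/2$. Therefore, a.e.,
\begin{equation}\label{eq:widen}
\sigma_i>0\quad\Longrightarrow\quad \dot w_i\ge4\gamma_i\quad\text{and}\quad \dot w_i-|\dot y_i|\ge\gamma_i-|d_i| .
\end{equation}

Apply Lemma \ref{lem:max} to $f_i=-w_i$. The follower it provides has $w_j\ge w_i$ for all $j$, with strict inequality for some neighbor. Thus $\sigma_i>0$, and $\dot F<0$ a.e.\ on $\{F>0\}$. Since $F(0)=0$, we get $F\equiv0$, so the widths stay nonnegative.

\emph{Step 2: the outermost endpoint is pushed inward.} Apply Lemma \ref{lem:max} to $f_i=z_i^+$. The follower it provides has $p^+_{ij}\le0$ for all $j$, with strict inequality for some neighbor. Thus $\sigma_i^+<0$ and $s_i^+=-1$. The same argument applies to $z_i^-$. Hence, for almost every $t$ with $W_k>0$, some follower $i$ satisfies
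\begin{equation}\label{eq:shrink}
W_k=|y_{i,k}|+\tfrac12w_{i,k},\qquad \dot W_k\le|d_{i,k}|-\gamma_{i,k}.
\end{equation}
Since $|d_{i,k}|\le D+W$ and $\gamma_{i,k}\ge4D/3$, we obtain $\dot W\le W-D/3$ a.e.\ on $\{W>0\}$. So $W(t)\le e^tW(0)$. As $|z^\pm_{i,k}|\le W$, the solution extends to $[0,\infty)$. If $W(0)\le D/6$, then $\dot W\le-D/6$ until $W$ vanishes, and $W$ remains zero afterwards.

\emph{Step 3: the widths come to dominate the errors.} Let $t_k=T_o-13\tau_k$, so that $t_n=0$ and $t_{k-1}=t_k+\tau_k$. Assume that
\begin{equation}\label{eq:hyp}
|d_{i,k}|\le D+w_{i,k+1}\qquad\text{for all $i$ and almost all }t\ge t_k .
\end{equation}
Let $\rho$ solve $\dot\rho=4(D+h_k(\rho))$ with $\rho(t_k)=0$. By \eqref{eq:int}, $\rho$ tends to infinity at $t_k+\tau_k$. For $M>0$, let $\rho_M$ equal $\rho$ until it reaches $M$, and equal $M$ afterwards. Put
\[
b_i=\min\{\rho_M,|y_i|\},\qquad f_i=b_i-w_i,\qquad F=\max_{0\le i\le N}f_i .
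\]
Then $f_0\equiv0$ and $F(t_k)=0$. Since $b_i-b_j\le|y_j-y_i|$, we have
\[
w_j-w_i+|y_j-y_i|\ge f_i-f_j .
\]
By \eqref{eq:sigma}, the follower $i$ provided by Lemma \ref{lem:max} therefore has $\sigma_i>0$, and \eqref{eq:widen} applies to it. For almost every $t$ with $F>0$ there are two cases.
\begin{itemize}
\item If $b_i=|y_i|$, then $\dot F\le|\dot y_i|-\dot w_i\le|d_i|-\gamma_i<0$ by \eqref{eq:hyp}.
\item If $b_i=\rho_M$, then $0\le w_i=\rho_M-F\le M$, and
\[
\dot F\le4(D+h_k(\rho_M))-4\gamma_i\le4\bigl(h_k(\rho_M)-h_k(w_i)\bigr)\le4h_k'(M)F .
\]
\end{itemize}
Gronwall's inequality gives $F\equiv0$ on $[t_k,\infty)$. For $t\ge t_k+\tau_k$ this means $w_i\ge\min\{M,|y_i|\}$. Since $M$ is arbitrary, (b) holds for the index $k$.

Condition \eqref{eq:hyp} holds for $k=n$. Moreover, (b) for the index $k$ implies \eqref{eq:hyp} for the index $k-1$. By downward induction, both hold for every $k$.

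\emph{Step 4: convergence.} For $t\ge t_k+\tau_k$, the follower in \eqref{eq:shrink} has $w_{i,k}\ge2W_k/3$ by (b). With \eqref{eq:hyp}, this gives $\dot W_k\le-h_k(2W_k/3)$ a.e.\ on $\{W_k>0\}$. Hence, if $t\ge t_k+\tau_k$ and $W_k(t)>0$,
\[
\frac32\int_{2W_k(t)/3}^\infty\frac{dw}{h_k(w)}\ \ge\ t-t_k-\tau_k=t-T_o+12\tau_k .
\]
The left side is less than $12\tau_k$ by \eqref{eq:int}, so $W_k(t)=0$ for $t\ge T_o$. For $t\ge T_o-\tau_1$ the right side is at least $11\tau_k$, which bounds $W_k(t)$ independently of the solution and of the network. This proves (c), and (c) together with Step 2 completes (a).
\end{proof}

\begin{remark}
The function $\rho$ appears only in the proof. It escapes in finite time, whereas the widths stay bounded by Step 2. Every width must therefore have caught up with its error by that time.
\end{remark}

\subsection{A fixed-time tracking controller}

We use a controllability function equal to the time of motion \cite{Korobov,Choque}, with a weight chosen so that its range is $[0,T_f)$. For $0\le\theta<T_f$, let
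\[
\beta(\theta)=\frac{\theta^2}{(T_f-\theta)^{2n+2}},\qquad
G(\theta)=\int_0^\theta\beta(\theta-v)\,e^{-Av}BB^Te^{-A^Tv}\,dv .
\]
By Lemma \ref{lem:G} in the Appendix, $G(\theta)$ is positive definite for $\theta>0$, and there is $c>0$ such that
\begin{equation}\label{eq:G}
G'=\beta BB^T-AG-GA^T,\qquad G'(\theta)\succeq\mu(\theta)G(\theta),\qquad \mu(\theta)=\frac c{T_f-\theta}.
\end{equation}
In particular $(T_f-\theta)^cG(\theta)$ is nondecreasing, so $\lambda_{\min}(G(\theta))\to\infty$ as $\theta\to T_f$. Also $G(0)=0$. Hence, for $x\ne0$, the equation
\[
x^TG(\Theta)^{-1}x=1
\]
has a unique root $\Theta(x)\in(0,T_f)$, which is $C^1$ in $x$ by the implicit function theorem. Put $\Theta(0)=0$. The sublevel sets of $\Theta$ are the ellipsoids $\{x^TG(\theta)^{-1}x\le1\}$. Thus $\Theta(x)\to0$ if and only if $x\to0$, and $\Theta(x)\to T_f$ if and only if $|x|\to\infty$.

Define
\[
\eta(x,\theta)=\tfrac12\beta(\theta)B^TG(\theta)^{-1}x,\qquad
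U(x,\theta)=-\eta(x,\theta)-D\Sign\bigl(\eta(x,\theta)\bigr),
\]
with $\eta(0,0)=0$. The Cauchy--Schwarz inequality gives $\eta(x,\Theta(x))^2\le\frac14\beta(\Theta)^2B^TG(\Theta)^{-1}B$. By Lemma \ref{lem:G}, the function $\eta(x,\Theta(x))$ is therefore continuous at $x=0$ as well.

We need one identity. Let $x(t)\ne0$ and $\vartheta(t)\in(0,T_f)$ be locally absolutely continuous, with $\dot x=Ax+Bu+\nu$ and $u\in U(x,\vartheta)$. Set
\[
P=G(\vartheta)^{-1}x,\qquad Q=x^TG(\vartheta)^{-1}x=P^TG(\vartheta)P .
\]
Then $\dot Q=2P^T\dot x-\dot\vartheta P^TG'P$. By \eqref{eq:G}, $2P^TAx=\beta(B^TP)^2-P^TG'P$. Also $2P^TBu=-\beta(B^TP)^2-2D|B^TP|$. Hence
\begin{equation}\label{eq:Q}
\dot Q=-(1+\dot\vartheta)P^TG'(\vartheta)P-2D|B^TP|+2P^T\nu .
\end{equation}

\begin{theorem}\label{thm:ctrl}
Every solution of \eqref{eq:track} with $u_i\in U(e_i,\Theta(e_i))$ satisfies $\frac d{dt}\Theta(e_i)\le-1$ a.e.\ while $e_i\ne0$. Its settling time is at most $\Theta(e_i(0))<T_f$. For every $e_i(0)$ there are admissible $u_0,\Delta_i$ and a solution whose settling time equals $\Theta(e_i(0))$.
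\end{theorem}

\begin{proof}
Use \eqref{eq:Q} with $x=e_i$, $\vartheta=\Theta(e_i)$ and $\nu=B(\Delta_i-u_0)$. Since $Q\equiv1$,
\[
(1+\dot\vartheta)P^TG'P=2B^TP(\Delta_i-u_0)-2D|B^TP|\le0 .
\]
As $P^TG'P>0$, the first two claims follow.

For the last claim, take a solution of the continuous equation $\dot e_i=Ae_i-B\eta(e_i,\Theta(e_i))$, and let $\varsigma(t)=\sgn\eta$ along it. It solves the closed loop with $u_i=-\eta-D\varsigma$, $\Delta_i=\delta\varsigma$ and $u_0=-u_0^{\max}\varsigma$. For these inputs the right side above is zero, so $\dot\vartheta=-1$.
\end{proof}

\section{Fixed-time leader-follower consensus with the least \textit{UBST}}\label{sec:main}

Without a clock, the controller cannot be switched on at $T_o$. It must run from the start, and finite-time escape during the observer transient has to be excluded. We also limit its gain while the interval of the last coordinate is wide. Let
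\[
\chi(w)=T_f-\omega\int_0^{|w|}\frac{dv}{4(D+h_n(v))},\qquad
\omega=\min\Bigl\{\frac25,\frac{T_f}{2\tau_n}\Bigr\}.
\]
By \eqref{eq:int} and $|\dot w_{i,n}|\le10(D+h_n(w_{i,n}))$, we have
\begin{equation}\label{eq:cap}
\frac{T_f}2\le\chi\le T_f,\qquad \Bigl|\frac d{dt}\chi(w_{i,n})\Bigr|\le1\quad\text{a.e.}
\end{equation}
With $\hat e_i=[\hat e_{i,1}\ \cdots\ \hat e_{i,n}]^T$, the control law is
\begin{equation}\label{eq:ctrl}
u_i\in U(\hat e_i,\vartheta_i),\qquad \vartheta_i=\min\{\Theta(\hat e_i),\chi(w_{i,n})\}.
\end{equation}
Since $\vartheta_i=\Theta(\hat e_i)$ near $\hat e_i=0$, the function $\eta(\hat e_i,\vartheta_i)$ is continuous in $(\hat e_i,w_{i,n})$. Let $R(t)$ denote the largest of the numbers $|e_{i,k}(t)|$ and $|\xi^\pm_{i,k}(t)|$. The main result follows.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $D>0$, $T_o,T_f>0$ and $T_c=T_o+T_f$. Apply the autonomous protocol \eqref{eq:obs}, \eqref{eq:ctrl}, which depends only on $(n,D,T_o,T_f)$, to the MAS \eqref{eq:plant}. On every rooted network, for initial states with nonnegative widths and solutions in the sense of Section \ref{sec:pre}, the following hold.
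\begin{itemize}
\item[(a)] Every solution extends to $[0,\infty)$ and satisfies $X_i(t)=X_0(t)$ and $\xi^\pm_{i,k}(t)=0$ for all $i$, $k$ and $t\ge T_c$.
\item[(b)] There is a nondecreasing function $K$, depending only on $(n,D,T_o,T_f)$, such that $R(t)$, $\gamma_{i,k}(t)$ and $|u_i(t)|$ never exceed $K(R(0))$. For $t\ge T_c$, $\gamma_{i,k}=4D/3$ and $|u_i|\le D$. The origin is Lyapunov stable in the norm $R$, uniformly over all rooted networks.
\item[(c)] For every $T<T_c$ there are an admissible initial state, admissible unknown inputs and a solution such that, at some time $t>T$, $X_i(t)\neq X_0(t)$ for all followers $i$.
\end{itemize}
Thus, on each rooted network, the closed loop is fixed-time stable and its least \textit{UBST} is $T_c$.
\end{theorem}

The proof has two parts. The first establishes convergence and the bounds, and the second constructs solutions that use almost all of the time allowed.

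\begin{proof}
\emph{Part 1: proof of (a) and (b).} Fix a follower, and write $x=\hat e_i$, $\vartheta=\vartheta_i$ and $\chi=\chi(w_{i,n})$. By \eqref{eq:obs},
\begin{equation}\label{eq:ehat}
\dot x=Ax+Bu_i+\nu,\qquad \nu_k=\tfrac12\gamma_{i,k}(s^+_{i,k}-s^-_{i,k}),\qquad|\nu_k|\le3\gamma_{i,k}.
\end{equation}
In this part, ``bounded'' means bounded by a nondecreasing function of $R(0)$ that depends only on $(n,D,T_o,T_f)$. Since $W(0)\le2R(0)$, Theorem \ref{thm:obs}(a) shows that the variables $z^\pm_{i,k}$, the gains and $\nu$ are bounded on the interval of existence.

For $x\neq0$ we have $Q\ge1$, because $\vartheta\le\Theta(x)$. Define
\[
\Psi=\ln Q-c\ln(1-\vartheta/T_f),
\]
with $\Psi=0$ at $x=0$. Both terms are nonnegative, and $\Psi$ is continuous in $(x,w_{i,n})$. If $\vartheta<T_f/2$, then $\vartheta=\Theta(x)$ by \eqref{eq:cap}, so $\Psi<c\ln2$. Thus $\vartheta\ge T_f/2$ wherever $\Psi>c\ln2$. With $\lambda_0=\lambda_{\min}(G(T_f/2))$,
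\begin{equation}\label{eq:P}
\vartheta\ge T_f/2\quad\Longrightarrow\quad|P|^2\le Q/\lambda_0 .
\end{equation}
For almost every $t$ with $\Psi>c\ln2$, we have $\dot\Psi=\dot Q/Q+\mu(\vartheta)\dot\vartheta$, and there are two cases.
\begin{itemize}
\item If $\dot\vartheta\ge-1$, then \eqref{eq:G}, \eqref{eq:Q} and \eqref{eq:P} give
\[
\dot\Psi\le-(1+\dot\vartheta)\mu+\frac{2|P||\nu|}Q+\mu\dot\vartheta\le\frac{2|\nu|}{\sqrt{\lambda_0}} .
\]
\item If $\dot\vartheta<-1$, then $\vartheta\neq\chi$ by \eqref{eq:cap}. So $\vartheta=\Theta(x)$ and $Q=1$ near $t$, and $\dot\Psi=\mu\dot\vartheta<0$.
\end{itemize}
Hence $\Psi$ is bounded up to time $T_o$. This bounds $Q$ and keeps $\vartheta$ away from $T_f$. Since $|x|^2\le Q\lambda_{\max}(G(\vartheta))$, it also bounds $x$. Then $e_{i,k}=\hat e_{i,k}-y_{i,k}$ and $\xi^\pm_{i,k}=z^\pm_{i,k}\pm e_{i,k}$ are bounded, so the solution extends to $[0,T_o]$.

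For $t\ge T_o$, Theorem \ref{thm:obs}(c) gives $z=0$. Thus $\hat e_i=e_i$, $\xi^\pm_{i,k}=\pm e_{i,k}$, $\gamma_{i,k}=4D/3$ and $\vartheta_i=\Theta(e_i)$. By Theorem \ref{thm:ctrl}, $\Theta(e_i)$ is nonincreasing and vanishes before $T_o+T_f$. This proves (a) and bounds the state for all $t$. The bounds on $u_i$ follow from $|u_i|\le|\eta|+D$ and the continuity of $\eta(\hat e_i,\vartheta_i)$.

It remains to prove stability. The weights enter the closed loop only through the relays. Hence, on $\{R\le1\}$, each state component has speed at most a constant $C_1$ independent of the network. Let $R(0)\le D/12$ and $(1+12C_1/D)R(0)<1$. By Theorem \ref{thm:obs}(a), $z$ vanishes by the time $12R(0)/D$. Until then $R(t)\le(1+12C_1/D)R(0)$. Afterwards, each $\Theta(e_i)$ is nonincreasing and $\xi^\pm_{i,k}=\pm e_{i,k}$. So $\sup_tR(t)\to0$ as $R(0)\to0$, uniformly over the networks.

\medskip
\emph{Part 2: proof of (c).}

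\emph{Reduction to one follower.} Take a solution for $N=1$ and $a_{10}=1$. Give its state, control and disturbance to every follower of the given network. Then $p^\pm_{ij,k}=0$ for $j\ge1$, so the switching variables of follower $i$ are $a_{i0}(t)$ times those of the single follower. Since $\Sign(v)\subseteq\Sign(av)$ for every $a\ge0$, this is a solution on the given network. It thus suffices to treat one follower, and we drop its index.

\emph{A slow observer solution.} Let $u_0-\Delta=D$ on $[0,T_o]$. Consider the coordinate $k=n$ of \eqref{eq:z}, omitting this index too. Here $\gamma=D+h_n(w)$, $p^\pm=-z^\pm$ and $\sigma=2(|y|-w)$. Start from $y(0)=L$ and $w(0)=1/L$, where $L>1$.

While $y>w$, we have $\sigma>0$ and $\sigma^+<0<\sigma^-$. So $s^+=-1$, $s^-=5$ and
\[
\dot w=4\gamma,\qquad\dot y=D-3\gamma\in(-\tfrac34\dot w,0).
\]
Hence $y$ and $w$ meet at a value $\bar w\ge4L/7$.

On $y=w>0$ we have $\sigma=0$ and $\sigma^+<0<\sigma^-$. So $s^+=-1$, and $s^-=(D+h_n(w)/3)/\gamma\in(0,1)$ is an allowed value. It gives $\dot y=\dot w=-\frac23h_n(w)$. The solution therefore slides on $y=w$ and reaches zero at
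\[
t_L=\int_{1/L}^{\bar w}\frac{dv}{4(D+h_n(v))}+\frac32\int_0^{\bar w}\frac{dv}{h_n(v)} .
\]
By \eqref{eq:int}, $t_L<T_o$ and $t_L\to13\tau_n=T_o$ as $L\to\infty$. After $t_L$, the solution stays at zero with $s^\pm=\mp d/\gamma\in[-1,1]$.

Complete it with any solution of the coordinates $k<n$ starting from zero. This fixes $z$ and a bounded function $\nu$ on $[0,T_o]$. For any $x(0)$, a solution of \eqref{eq:ehat}, \eqref{eq:ctrl} then yields a closed-loop solution through $e_k=x_k-y_k$ and $\xi_k^\pm=z_k^\pm\pm e_k$.

\emph{The tracking error can remain large until $T_o$.} Fix $0<\varepsilon<\min\{\tau_1,T_f/2\}$. Choose $L$ with $t_L>T_o-\varepsilon$. Then choose $\bar t\in(T_o-\varepsilon,t_L)$ with $\chi(w(\bar t))>T_f-\varepsilon$.

On $[0,\bar t]$, $w$ is bounded away from zero, so $\chi\le\theta^*$ for some $\theta^*<T_f$. If $\vartheta=\Theta(x)$, then $x$ lies in the compact set $\{\Theta\le\theta^*\}$. Otherwise $\vartheta\in[T_f/2,\theta^*]$. In both cases $|\dot x|\le C(1+|x|)$, with $C$ independent of $x(0)$. Hence $|x(\bar t)|\to\infty$ as $|x(0)|\to\infty$. We can therefore choose $x(0)$ so that $\vartheta(\bar t)>T_f-\varepsilon$.

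On $[\bar t,T_o]$, Theorem \ref{thm:obs}(c) gives $|\nu|\le C_2$, with $C_2$ independent of $\varepsilon$, $L$ and $x(0)$. For almost every $t$ in this interval with $\vartheta\ge T_f/2$, either $\vartheta=\chi$ and $\dot\vartheta\ge-1$, or $Q=1$ near $t$. In the latter case we use \eqref{eq:Q}, \eqref{eq:P} and $P^TG'P\ge c/T_f$. In both cases,
\[
\dot\vartheta\ge-C_3,\qquad C_3=1+\frac{2(C_2+D)T_f}{c\sqrt{\lambda_0}} .
\]
If $(1+C_3)\varepsilon<T_f/2$, it follows that $\Theta(e(T_o))=\vartheta(T_o)\ge T_f-(1+C_3)\varepsilon$.

From $T_o$ on, continue with the inputs and the solution in the last claim of Theorem \ref{thm:ctrl}. The observer error stays at $z=0$, with $s_k^\pm=\mp d_k/\gamma_k$. The tracking error settles at
\[
T_o+\Theta(e(T_o))\ge T_c-(1+C_3)\varepsilon .
\]
Since $\varepsilon$ can be taken arbitrarily small, (c) follows.
\end{proof}

\begin{remark}
The limit $\chi$ is needed only for (c). With $\chi\equiv T_f$, the proof of (a) and (b) is unchanged. Theorem \ref{thm:ctrl}, applied with $z\equiv0$, then shows that the least \textit{UBST} lies in $[T_f,T_c]$.
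\end{remark}

\section{Example and comparison}\label{sec:ex}

The comparison in this section is analytical. Take the data of the simulations in \cite{Source}, namely $n=2$, $u_0^{\max}=4$, $\delta=1$ and $T_c=2$, and let $T_o=T_f=1$. Then $D=5$, $\alpha_2=80/(39\pi)$, $\alpha_1=12\alpha_2/13$, $\omega=2/5$, and
\[
G(\theta)=\frac{\theta^3}{30(1-\theta)^5}
\begin{bmatrix}
\theta^2(1-\theta)^2&-\frac12\theta(1-\theta)(5-2\theta)\\[2pt]
-\frac12\theta(1-\theta)(5-2\theta)&10-5\theta+\theta^2
\end{bmatrix}.
\]
By Theorem \ref{thm:main}, this design has least \textit{UBST} equal to $2$ on the five-follower graph of \cite{Source} and on every other rooted network. Its observer gains equal $20/3$ for $t\ge1$.

For comparison, consider the path $0,1,\dots,N$ with unit weights, undirected among the followers. There $\lambda_{\min}(\mathcal M)=4\sin^2\frac{\pi}{4N+2}$. The factor $N/\lambda_{\min}(\mathcal M)$ in the gains of \cite{Source} thus grows like $4N^3/\pi^2$. Some growth is unavoidable for that kind of observer. Indeed, for $u_0=0$, its velocity errors $\tilde v_i$ obey equations of the form
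\begin{equation}\label{eq:old}
\dot{\tilde v}_i\in\Phi_i(t,\zeta_i),\qquad \zeta_i=\sum_{j=0}^Na_{ij}(\tilde v_j-\tilde v_i),\qquad\tilde v_0=0,
\end{equation}
where $\zeta\varphi\ge0$ for every $\varphi\in\Phi_i(t,\zeta)$.

\begin{proposition}\label{prop:lower}
Consider \eqref{eq:old} on the path above. Let $\kappa$ be a measurable function such that $|\varphi|\le\kappa(t)$ whenever $\varphi\in\Phi_i(t,\zeta)$ and $|\zeta|\le1$. If a solution with $\tilde v_i(0)=i$ for all $i$ vanishes at time $T$, then $\int_0^T\kappa(t)\,dt\ge N$.
\end{proposition}

\begin{proof}
Let $\varphi_i=\dot{\tilde v}_i$, with $\varphi_0=0$. Put $\varsigma_i=\sgn\zeta_i$ if $\zeta_i\ne0$, and $\varsigma_i=\sgn\varphi_i$ otherwise. Then $\varsigma_i\varphi_i=|\varphi_i|$. Since $\dot\zeta_i=0$ a.e.\ on $\{\zeta_i=0\}$, we have a.e.
\[
\frac d{dt}\sum_{i=1}^N|\zeta_i|=\sum_{i=1}^N\varsigma_i\dot\zeta_i\le\sum_{i=1}^N\sum_{j=0}^Na_{ij}\bigl(|\varphi_j|-|\varphi_i|\bigr)=-|\varphi_1|\le0 .
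\]
Initially $\zeta=(0,\dots,0,-1)$, so $|\zeta_i|\le1$ at all times. Thus $|\dot{\tilde v}_N|\le\kappa$ a.e., while $\tilde v_N$ must move from $N$ to $0$.
\end{proof}

Hence no observer of the form \eqref{eq:old} meets one deadline $T$ on all paths, if it has a bound $\kappa$ that is independent of $N$ and integrable on $[0,T]$. In particular, Theorem \ref{thm:obs} cannot be obtained by retuning the observer of \cite{Source}.

\section{Conclusions}\label{sec:concl}

We have given an autonomous leader-follower protocol for integrator chains with bounded unknown inputs. Its least \textit{UBST} is a design parameter, and it is the same on every network that is rooted at the leader at almost every instant. The bounds on its errors, observer gains and control inputs are also independent of the network. The result rests on an interval observer whose widths become bounds of the estimation errors in a time that the network does not affect. The analysis assumes exact, continuous information on relative states. Noise, sampling, output feedback and networks that are only jointly rooted are not covered and remain for future work.

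\section*{Appendix}

\begin{lemma}\label{lem:G}
On $(0,T_f)$, the matrix $G$ is $C^1$ and positive definite, and it satisfies \eqref{eq:G} for some $c>0$. Moreover, $\beta(\theta)^2B^TG(\theta)^{-1}B\to0$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Let $m=2n+2$ and $g(v)=e^{-Av}B$, whose $k$-th entry is $(-v)^{n-k}/(n-k)!$. Differentiating $G(\theta)=\int_0^\theta\beta(v)g(\theta-v)g(\theta-v)^Tdv$ gives the identity in \eqref{eq:G}.

For $P\neq0$, the function $q(v)=P^Tg(v)$ is a nonzero polynomial of degree at most $n-1$. Since $\beta(0)=0$,
\[
P^TGP=\int_0^\theta\beta(\theta-v)q(v)^2dv>0,\qquad P^TG'P=\int_0^\theta\beta'(\theta-v)q(v)^2dv .
\]
Also $\beta'(v)\ge m\beta(v)/(T_f-v)$. If $\theta\le2T_f/3$, this gives
\[
G'\succeq\frac m{T_f}G\succeq\frac m{3(T_f-\theta)}G .
\]

Now let $\theta>2T_f/3$, so that $r=T_f-\theta<\theta/2$. Put $I=\int_0^rq(v)^2dv$. For $v\in[0,r]$ we have $\beta'(\theta-v)\ge m(\theta/2)^2(2r)^{-m-1}$. Hence
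\[
P^TG'P\ge c_1\theta^2r^{-m-1}I,\qquad c_1=m2^{-m-3}.
\]
Apply the equivalence of norms on polynomials of degree at most $n-1$ to $v\mapsto q(rv)$. It gives a constant $c_2=c_2(n)$ such that $q(v)^2\le c_2(1+v/r)^{2n-2}I/r$ for all $v\ge0$. Since $\beta(\theta-v)\le\theta^2(r+v)^{-m}$,
\[
P^TGP\le c_2\theta^2r^{-m}I\int_0^\infty(1+v)^{-4}dv=\frac{c_2}3\theta^2r^{-m}I .
\]
Thus the inequality in \eqref{eq:G} holds with $c=\min\{m/3,\,3c_1/c_2\}$.

Finally, let $\theta\le T_f/2$ and $\Lambda=\operatorname{diag}(\theta^{n-1},\dots,\theta,1)$. Then $g(\theta v)=\Lambda g(v)$, and $T_f^{-m}v^2\le\beta(v)\le(2/T_f)^mv^2$ on $[0,\theta]$. Therefore
\[
G(\theta)\succeq T_f^{-m}\theta^3\Lambda H\Lambda,\qquad H=\int_0^1(1-v)^2g(v)g(v)^Tdv,
\]
and $H$ is positive definite. Since $\Lambda^{-1}B=B$, we get $B^TG(\theta)^{-1}B\le T_f^m\theta^{-3}B^TH^{-1}B$. Hence $\beta(\theta)^2B^TG(\theta)^{-1}B=O(\theta)$.
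\end{proof}

\end{document}
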